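# A Short Proof of the Second Order PAC-Bayesian Bound for the Weighted Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the second order PAC-Bayesian bound of Masegosa, Lorenzen, Igel, and Seldin (2020). We obtain the bound with its original constants, for every sample size, and simultaneously for all weightings and all values of the trade-off parameter $\lambda$. The proof needs neither the PAC-Bayes-kl inequality nor Maurer's moment bound, Stirling's formula, or the refined Pinsker's inequality. Instead, we observe that the bound is an inequality for a quadratic in $\lambda$, so it suffices to check it at $\lfloor\sqrt n\rfloor$ equally spaced points. The same argument gives the versions for binary classification with unlabeled data and for out-of-bag validation.

## 1 Introduction

A weighted majority vote can be far more accurate than its typical member, because errors made on different inputs are outvoted. The classical guarantee, twice the average loss of the voters (Langford and Shawe-Taylor, 2002), does not see this effect. The C-bounds of Lacasse et al. (2007) and Germain et al. (2015) capture it, but are hard to estimate and to minimize. Masegosa et al. (2020) gave a tractable alternative based on the *tandem loss*, the probability that two voters err together. Their main result (Theorem 9 there, Theorem 4 below) holds for all weightings and all values of a trade-off parameter $\lambda$ at once, so both can be tuned on the data.

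The difficulty lies in the uniformity in $\lambda$. Masegosa et al. obtain it by citing the PAC-Bayes-$\lambda$ inequality of Thiemann et al. (2017), as does the textbook of Seldin (2025). That inequality is derived from the PAC-Bayes-kl inequality (Seeger, 2002) through the refined Pinsker's inequality. Its constant $2\sqrt n$ comes from a moment bound of Maurer (2004), which is proved by Stirling's formula for $n\ge8$ and checked by computation for smaller $n$ (Germain et al., 2015, Lemma 19). Rodríguez-Gálvez et al. (2024) derive sharper bounds that are uniform in $\lambda$, again from PAC-Bayes-kl. Jang et al. (2023) replace Maurer's bound by a regret bound for a betting algorithm.

For a fixed $\lambda$ there is a much easier argument (Catoni, 2007; McAllester, 2013, Theorem 2). McAllester extends it to finitely many values by a union bound, and remarks that full uniformity makes the proof more complex. The usual way to cover a continuum is to round $\lambda$ to a geometric grid (Seldin et al., 2012; van Erven, 2014). However, this multiplies the divergence term by a constant larger than one, so it does not recover the theorem.

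We show that the easy argument gives the whole theorem if the grid is arithmetic and rounding is replaced by interpolation. With denominators cleared, the task is to bound a parabola in $\lambda$ whose second derivative lies in $[-n,0]$. On an interval of length $2/\sqrt n$, such a parabola exceeds its chord by at most $1/2$. The grid therefore costs $\ln\sqrt n$ and the interpolation costs $1/2<\ln 2$, which together account for the term $\ln(2\sqrt n)$.

The oracle bounds in Section 3 and the fixed-$\lambda$ argument are known, and we include their proofs for completeness. Discretizing a parameter at scale $1/\sqrt n$ for a price of $\frac12\ln n$ is familiar from two-part coding (Rissanen, 1978). Our contribution is the interpolation step, which recovers the exact statement from these ingredients.

## 2 General problem setup

**Multiclass classification** The sample $S=\{(X_i,Y_i)\}_{i=1}^n$ consists of $n\ge1$ independent draws from a distribution $D$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. We consider a set $\mathcal H$ of hypotheses $h:\mathcal X\to\mathcal Y$ and write $L(h)=\mathbb P_D(h(X)\ne Y)$ and $\hat L(h,S)=\frac1n\sum_i\mathbb 1(h(X_i)\neq Y_i)$. All functions are assumed jointly measurable.

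**Majority vote** For a distribution $\rho$ on $\mathcal H$, the vote $\mathrm{MV}_\rho(X)$ is any label $y$ that maximizes $\mathbb E_{h\sim\rho}[\mathbb 1(h(X)=y)]$. We write $\rho^k$ for the law of $k$ independent draws from $\rho$. A *prior* $\pi$ is a distribution on $\mathcal H$ chosen independently of the data. The divergence $\mathrm{KL}(\rho\|\pi)\geq 0$ equals $\mathbb E_\rho[\ln\frac{d\rho}{d\pi}]$ if $\rho\ll\pi$ and is infinite otherwise.

**Tandem loss** The expected and empirical tandem losses of a pair of hypotheses are
$$
L(h,h')=\mathbb P_D\big(h(X)\ne Y\wedge h'(X)\ne Y\big),\qquad
\hat L(h,h',S)=\frac1n\sum_{i=1}^n\mathbb 1\big(h(X_i)\ne Y_i\wedge h'(X_i)\ne Y_i\big).
$$

## 3 Second order oracle bounds for the majority vote

The two results in this section are Theorems 3 and 5 of Masegosa et al. (2020), who build on identities of Lacasse et al. (2007).

**Theorem 1 (Second Order Oracle Bound).** *Every $\rho$ satisfies $L(\mathrm{MV}_\rho)\le4\,\mathbb E_{\rho^2}[L(h,h')]$.*

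*Proof.* If the vote errs, some wrong label has at least the weight of $Y$, so the erring voters have weight at least $1/2$. Hence
$$
\mathbb 1(\mathrm{MV}_\rho(X)\ne Y)\le4\,\mathbb E_\rho[\mathbb 1(h(X)\ne Y)]^2=4\,\mathbb E_{\rho^2}[\mathbb 1(h(X)\ne Y\wedge h'(X)\ne Y)].
$$
Take the expectation over $D$. ∎

Let $\mathbb D(h,h')=\mathbb P_D(h(X)\ne h'(X))$ be the *disagreement* of $h$ and $h'$.

**Theorem 2 (Binary Oracle Bound).** *If $|\mathcal Y|=2$, every $\rho$ satisfies $L(\mathrm{MV}_\rho)\le4\,\mathbb E_\rho[L(h)]-2\,\mathbb E_{\rho^2}[\mathbb D(h,h')]$.*

*Proof.* Two binary hypotheses disagree if and only if exactly one of them errs. Thus $2L(h,h')=L(h)+L(h')-\mathbb D(h,h')$. Substitute this into Theorem 1. ∎

## 4 Second order PAC-Bayesian bounds by interpolation

All the empirical bounds follow from one lemma. In each application, one of the quantities $a,b$ is an expectation and the other is its empirical estimate. Expectations without a subscript are over the data.

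**Lemma 3.** *Fix a prior $\pi$, integers $k,N\ge1$, and $\delta\in(0,1)$. For $u\in\mathcal H^k$, let $a(u),b(u)\in[0,1]$ be quantities that may depend on the data, and put*
$$
f_t(u)=Nt\big((1-t/2)\,a(u)-b(u)\big).
$$
*Suppose that*
$$
\mathbb E\big[e^{f_t(u)}\big]\le1\qquad\text{for all }u\in\mathcal H^k\text{ and }t\in(0,2).\tag{1}
$$
*Then, on an event of probability at least $1-\delta$, every $\rho$ and every $\lambda>0$ satisfy*
$$
\mathbb E_{\rho^k}[f_\lambda]\le k\,\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt N/\delta).
$$

*Proof.* Let $J=\lfloor\sqrt N\rfloor$ and $t_j=2j/(J+1)$ for $j=0,\dots,J+1$. By (1), Tonelli's theorem, and Markov's inequality, with probability at least $1-\delta$,
$$
\sum_{j=1}^J\mathbb E_{\pi^k}\big[e^{f_{t_j}}\big]\le\sqrt N/\delta.\tag{2}
$$
Fix data satisfying (2) and any $\rho$ with finite divergence, since otherwise the claim is trivial. Put
$$
g(t)=\mathbb E_{\rho^k}[f_t],\qquad C=k\,\mathrm{KL}(\rho\|\pi)+\ln(\sqrt N/\delta)>0.
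$$
We must show that $g(\lambda)\le C+\ln2$.

*On the grid.* The density $w=d\rho^k/d\pi^k$ is a product of $k$ copies of $d\rho/d\pi$, so $\mathbb E_{\rho^k}[\ln w]=k\,\mathrm{KL}(\rho\|\pi)$. For $1\le j\le J$, Jensen's inequality and (2) give
$$
g(t_j)=k\,\mathrm{KL}(\rho\|\pi)+\mathbb E_{\rho^k}\Big[\ln\frac{e^{f_{t_j}}}{w}\Big]\le k\,\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_{\pi^k}\big[e^{f_{t_j}}\big]\le C.
$$
Since $a,b\ge0$, we also have $g(t)\le0<C$ for $t=0$ and for $t\ge2$. This covers $t_0$, $t_{J+1}$, and all $\lambda\ge2$.

*Between grid points.* Let $\lambda\in[r,s]$, where $r<s$ are consecutive grid points, so that $s-r=2/(J+1)<2/\sqrt N$. The function $g$ is a polynomial of degree at most two. Its quadratic coefficient is $-NA/2$, where $A=\mathbb E_{\rho^k}[a]\in[0,1]$. Therefore
$$
g(\lambda)=\frac{s-\lambda}{s-r}\,g(r)+\frac{\lambda-r}{s-r}\,g(s)+\frac{NA}{2}(\lambda-r)(s-\lambda),\tag{3}
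$$
because the two sides have the same quadratic coefficient and agree at $r$ and $s$. The first two terms sum to at most $C$. The last is at most $N(s-r)^2/8<1/2<\ln2$. ∎

### 4.1 The bound for multiclass classification

**Theorem 4 (Masegosa et al., 2020, Theorem 9).** *Fix a prior $\pi$ and $\delta\in(0,1)$. On an event of probability at least $1-\delta$, every distribution $\rho$ on $\mathcal H$ and every $\lambda\in(0,2)$ satisfy*
$$
L(\mathrm{MV}_\rho)\le4\left(\frac{\mathbb E_{\rho^2}[\hat L(h,h',S)]}{1-\lambda/2}+\frac{2\,\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt n/\delta)}{\lambda(1-\lambda/2)n}\right).
$$

*Proof.* Let $\hat p$ be the average of $n$ independent Bernoulli variables with mean $p$. For $t\ge0$ we have $e^{-t}\le1-t+t^2/2$, so
$$
\mathbb E\big[e^{-nt\hat p}\big]=\big(1-p(1-e^{-t})\big)^n\le e^{-np(1-e^{-t})}\le e^{-nt(1-t/2)p}.\tag{4}
$$
This is condition (1) for $k=2$, $N=n$, $a=L(h,h')$, and $b=\hat L(h,h',S)$. By Lemma 3, with probability at least $1-\delta$, all $\rho$ and $\lambda$ satisfy
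$$
n\lambda\Big((1-\lambda/2)\,\mathbb E_{\rho^2}[L(h,h')]-\mathbb E_{\rho^2}[\hat L(h,h',S)]\Big)\le2\,\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt n/\delta).
$$
Divide by $n\lambda(1-\lambda/2)>0$ and apply Theorem 1. ∎

This completes the proof of the main theorem. The next two subsections derive its variants.

### 4.2 The bound for binary classification

Let $S'=\{X'_1,\dots,X'_m\}$ consist of $m\geq 1$ independent draws from the marginal of $D$ on $\mathcal X$. It may share inputs with $S$. Write $\hat{\mathbb D}(h,h',S')=\frac1m\sum_i\mathbb 1(h(X'_i)\ne h'(X'_i))$.

**Theorem 5 (Masegosa et al., 2020, Theorem 10).** *Let $|\mathcal Y|=2$, and fix a prior $\pi$ and $\delta\in(0,1)$. On an event of probability at least $1-\delta$, every $\rho$, every $\lambda\in(0,2)$, and every $\gamma>0$ satisfy*
$$
\begin{aligned}
L(\mathrm{MV}_\rho)\le{}&4\left(\frac{\mathbb E_\rho[\hat L(h,S)]}{1-\lambda/2}+\frac{\mathrm{KL}(\rho\|\pi)+\ln(4\sqrt n/\delta)}{\lambda(1-\lambda/2)n}\right)\\
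&-2\left((1-\gamma/2)\,\mathbb E_{\rho^2}[\hat{\mathbb D}(h,h',S')]-\frac{2\,\mathrm{KL}(\rho\|\pi)+\ln(4\sqrt m/\delta)}{\gamma m}\right).
\end{aligned}
$$

*Proof.* We apply Lemma 3 twice, each time with $\delta/2$.

First take $k=1$, $N=n$, $a=L(h)$, and $b=\hat L(h,S)$. Condition (1) holds by (4), and the lemma shows that the first bracket is at least $\mathbb E_\rho[L(h)]$.

Next take $k=2$, $N=m$, $a=\hat{\mathbb D}(h,h',S')$, and $b=\mathbb D(h,h')$. For $t\ge0$ we have $t-t^2/2\le\ln(1+t)$, so
$$
\mathbb E\big[e^{mt(1-t/2)a}\big]\le\mathbb E\big[(1+t)^{ma}\big]=(1+tb)^m\le e^{mtb}.
$$
This is condition (1). The lemma, with $\gamma$ in place of $\lambda$, shows that the second bracket is at most $\mathbb E_{\rho^2}[\mathbb D(h,h')]$. A union bound and Theorem 2 finish the proof. ∎

### 4.3 Ensembles validated out of bag

In their experiments, Masegosa et al. use a finite ensemble in which each $h$ is trained on a subset $T_h\subset S$ and validated on $S_h=S\setminus T_h$, following Thiemann et al. (2017). Here $\pi$ and $\rho$ are distributions on the indices of the voters. The splits and any randomness in training are independent of the data, and we condition on them. Let $n_{h,h'}=|S_h\cap S_{h'}|$ and assume that $n_{\min}=\min_{h,h'}n_{h,h'}\ge1$.

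Take $a=L(h,h')$ and $b=\hat L(h,h',S_h\cap S_{h'})$. Given $T_h\cup T_{h'}$, the variable $b$ is an average of $n_{h,h'}$ independent Bernoulli variables with mean $a$. By (4), the variable $W=\exp\big(n_{h,h'}\,t((1-t/2)a-b)\big)$ has expectation at most one. Jensen's inequality then gives $\mathbb E[W^{n_{\min}/n_{h,h'}}]\le1$, which is condition (1) with $N=n_{\min}$. Hence Theorem 4 holds for the out-of-bag tandem losses, with $n_{\min}$ in place of $n$.

### 4.4 Comparison with the proof through PAC-Bayes-kl

Both proofs use Theorem 1, Markov's inequality, and a change of measure by Jensen's inequality. The table lists what each needs in addition. Here $\mathrm{kl}$ is the divergence between Bernoulli distributions.

| Step | Proof through PAC-Bayes-kl | Present proof |
|---|---|---|
| Exponential moment | $\mathbb E[e^{n\,\mathrm{kl}(\hat p\Vert p)}]\le2\sqrt n$, by Stirling's formula with remainder, comparison with a Beta integral, and a separate check for $n<8$ | Line (4) |
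| Averaging over $\rho$ | Joint convexity of $\mathrm{kl}$ | Linearity |
| Uniformity in $\lambda$ | Refined Pinsker's inequality, then the inequality of arithmetic and geometric means | The sum (2) and the identity (3) |

The longer route also yields the tighter, implicit kl form of the bound, and it controls upper and lower deviations on a single event without splitting $\delta$. We do not reprove these two facts, and neither is needed for Theorems 4 and 5.

## 5 Discussion

We have proved the second order PAC-Bayesian bound from the moment generating function of a binomial variable, Markov's and Jensen's inequalities, and the gap between a parabola and its chord. The gap depends only on the curvature of the parabola and the spacing of the grid, and not on $\mathrm{KL}(\rho\|\pi)$ or $\delta$. This is why a finite grid covers every $\lambda$ without changing the coefficient of the divergence.
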